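# Optimal Estimation of the Cumulative Incidence Function from Population-Based Biobank Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A biobank recruits people at ages between $c_L$ and $c_U$, records their earlier diagnoses, and follows them for a limited time. We give a closed-form estimator of the cumulative incidence function (CIF) that uses every prevalent and incident case. It is strongly uniformly consistent over the whole follow-up range and attains the local minimax rate. Root-$n$ estimation is possible if and only if two explicit integrals are finite, and the estimator then converges weakly to a Gaussian process. This condition fails when the recruitment density and the death rate are both positive at $c_L$. In that case the optimal rate is $\sqrt{\log n/n}$, and we find and attain the exact minimax constant for every integer degree of smoothness. We also give a confidence band that is valid at both rates.

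**Keywords:** Aalen-Johansen estimator, Illness-death model, Left truncation, Minimax risk, Prevalent cases.

## 1 Introduction

This paper asks how accurately the incidence of a disease can be estimated from a population-based biobank. The setting is the illness-death model, with no Markov assumption. A person is diagnosed at age $T_1$ and dies at age $T_2$, where either $T_1<T_2$ or, if the disease never occurs, $T_1=\infty$.

Participants enroll at ages between $c_L$ and $c_U$, which are 40 and 69 in the UK Biobank. Only those alive at their recruitment age are sampled. A case is prevalent if diagnosed before recruitment and incident if diagnosed during follow-up. Since deaths before $c_L$ are never seen, we let $P$ be the law of $(T_1,T_2)$ given $T_2>c_L$. The target is the CIF
$$G(t)=P(T_1\le t),\qquad t\in[0,\tau],$$
where $\tau$ may be the very end of follow-up.

The estimator of Aalen and Johansen (1978), adjusted for delayed entry, discards the prevalent cases. Chang and Tzeng (2006) and Vakulenko-Lagun et al. (2017) retain them by inverse weighting, but need follow-up long enough to cover all ages at death. Gorfine, Zucker and Shoham (2024), hereafter GZS, attach Kaplan-Meier masses to the cases whose death is observed. Their Theorem 1 asserts strong uniform consistency and root-$n$ weak convergence. It assumes a positive at-risk probability at $\tau$, and it replaces $G$ by $G^\tau(t)=P(T_1\le t,T_2\le\tau)$, which is much smaller when survival after diagnosis is long.

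Zucker and Gorfine (2026) report that the published version of GZS proves its results for a truncated estimator and conjectures that they extend to the original one. They also propose a kernel-based estimator of $G$ itself that uses all cases. Their theorem gives root-$n$ normality at a fixed age, under regularity conditions. They do not prove convergence of the process or validity of their confidence band. Neither paper gives a lower bound.

The main difficulty is that the risk set empties at both ends of the age range. For a single truncated lifetime, Woodroofe (1985) proved weak convergence of the product-limit estimator under an integrability condition at the lower end, and showed that it can fail otherwise; see also Lai and Ying (1991) and Stute and Wang (2008). Gill (1983) and Ying (1989) treated the upper end under censoring. Khan and Tamer (2010) found similar slow rates for other inverse-weighted estimators.

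We estimate $G$ itself, without smoothing and without positivity at either end (Theorem 1). We show that the rate obtained is optimal, which gives a necessary and sufficient condition for root-$n$ estimation (Theorem 2). For designs such as uniform recruitment, where the condition fails, we determine the exact asymptotic minimax risk (Theorem 3). We also settle the question about the original GZS estimator. It is consistent for $G^\tau$, but its root-$n$ convergence is false without a further assumption (Proposition 2).

## 2 CIF Estimators

Let $R$ and $C$ be the ages at recruitment and censoring. They may depend on each other, and we call their joint law among participants the *design*. Put $T^*=T_1\wedge T_2$, $V_1=T^*\wedge C$, $V_2=T_2\wedge C$ and $\delta_2=I(T_2\le C)$. The first-event record is $Z=(V_1,\kappa)$, where $\kappa$ is 1 for diagnosis, 2 for death without the disease and 0 for censoring. We observe $n$ independent copies of $(R,Z,V_2,\delta_2)$.

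The symbols $\Pr$ and $\mathrm E$ refer to sampled participants, $\mathbb P_n$ is the sample average, and $\|\cdot\|$ is the supremum norm. Write
$$S(v)=1-F(v)=P(T_2>v),\qquad S^*(u)=P(T^*>u),\qquad \xi_t=I(T_1\le t).$$
Let $Y_i(v)=I(R_i<v\le V_{2i})$, $Y_\cdot=\sum_iY_i$, $y=\mathrm EY_i$ and $K=S/y$.

### 2.1 Existing Estimators

The delayed-entry Aalen-Johansen estimator $\widehat G^{AJ}$ is computed from first events, with at-risk indicators $I(R_i<u\le V_{1i})$. It estimates $G$ when $G(c_L)=0$. With $\widehat S$ the Kaplan-Meier estimator of $S$ based on the risk sets $Y_\cdot$, the GZS estimator is
$$\widehat G^{GZS}(t)=\sum_j\delta_{2j}I(T_{1j}\le t,\,V_{2j}\le\tau)\frac{\widehat S(V_{2j}-)}{Y_\cdot(V_{2j})}.$$

### 2.2 The Proposed Estimator

We use the device of Turnbull (1976), developed further by Sun et al. (2018), of restoring the people lost to truncation. A participant recruited at $R_i$ represents $1/S(R_i)$ people alive at $c_L$. The others died by age $R_i$, and the GZS masses estimate the distribution of their life histories. Restoring them gives participant $j$ the weight
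$$\widehat w_j=1+\delta_{2j}\frac{\widehat S(V_{2j}-)}{Y_\cdot(V_{2j})}\sum_i\frac{I(R_i\ge V_{2j})}{\widehat S(R_i)}.$$
The weighted sample imitates an untruncated cohort followed from birth. We therefore set, with $0/0=0$,
$$d\widehat A_k(u)=\frac{\sum_j\widehat w_jI(V_{1j}=u,\kappa_j=k)}{\sum_j\widehat w_jI(V_{1j}\ge u)},\qquad \widehat S^*(u)=\prod_{s\le u}\{1-d\widehat A_1(s)-d\widehat A_2(s)\},$$
$$\widehat G(t)=\int_0^t\widehat S^*(u-)\,d\widehat A_1(u).\tag{1}$$
If some $\widehat S(R_i)$ is zero, put $\widehat G=\widehat S^*=0$. The estimator is nondecreasing and takes values in $[0,1]$. A case contributes whether or not the subsequent death is observed.

Its accuracy depends on the deaths before $c_U$ and the diagnoses after $c_U$. Let $q(v)=\Pr(R<v\le C)$ and
$$\mathcal I_L=\int_{c_L}^{c_U}\frac{dF}{q},\qquad \mathcal I_U=\int_{c_U}^{\tau}\frac{dG}{q}.$$
Let $\nu$ be the measure equal to $dF$ on $(c_L,c_U]$ and to $dG$ on $(c_U,\tau]$. Define $\epsilon_n>0$ by
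$$n\epsilon_n^2=1+\int\min(n\epsilon_n,1/q)\,d\nu.\tag{2}$$
Then $\epsilon_n\to0$ and $n\epsilon_n^2\to1+\mathcal I_L+\mathcal I_U$.

For example, suppose that $\mathcal I_U<\infty$, that the density of $F$ has a positive limit at $c_L$, and that $q(c_L+x)$ is of order $x^\beta$. Then $\epsilon_n$ is of order $n^{-1/2}$, $\sqrt{\log n/n}$ or $n^{-1/(1+\beta)}$ according as $\beta<1$, $\beta=1$ or $\beta>1$.

Appendix 1 lists the assumptions and proves part (a) of the next theorem. All other proofs are in the Supplementary Material.

**Theorem 1.** *Let Assumptions A.1–A.3 hold.*

*(a) $\|\widehat G-G\|\to0$ almost surely, and $\mathrm E\|\widehat G-G\|\le M\epsilon_n$ for all $n$. The constant $M$ depends only on the design and a lower bound for $S^*(\tau)$.*

*(b) If $\mathcal I_L+\mathcal I_U<\infty$, then $\sqrt n(\widehat G-G)$ converges weakly in $\ell^\infty[0,\tau]$ to a mean-zero Gaussian process.*

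*(c) If $\mathcal I_L=\infty$ and $\mathcal I_U<\infty$, then, uniformly in $t\in[0,\tau]$,*
$$\widehat G(t)-G(t)=(\mathbb P_n-\mathrm E)\zeta_t+o_P(\epsilon_n),\qquad \zeta_t=\delta_2I(V_2\le c_U)K(V_2)\{\xi_t-G(t)\}.\tag{3}$$

### 2.3 Optimality

For $0<\eta\le1/2$, let $\mathcal N_\eta$ be the set of laws $P'$ with $|dP'/dP-1|\le\eta$. Primes mark quantities computed under $P'$. The design is held fixed. This amounts to tilting the population recruitment law by $S/S'$, which preserves the independence assumptions of both earlier papers. Below, $\widetilde G_n$ denotes an arbitrary estimator with right-continuous paths.

**Theorem 2.** *Let A.1–A.3 hold, let $G(\tau)>0$, and fix $\eta$.*

*(a) There is $M<\infty$ such that, for all $n$,*
$$\frac{\epsilon_n}{M}\le\inf_{\widetilde G_n}\sup_{P'\in\mathcal N_\eta}\mathrm E'\|\widetilde G_n-G'\|\le\sup_{P'\in\mathcal N_\eta}\mathrm E'\|\widehat G-G'\|\le M\epsilon_n.$$

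*(b) Let $a_n=o(\epsilon_n)$. For any sequence $\widetilde G_n$, the laws $P'$ at which $\|\widetilde G_n-G'\|=O_P(a_n)$ form a set of first category in $\mathcal N_\eta$, under the total variation metric. In particular, an estimator that is root-$n$ consistent at every law in $\mathcal N_\eta$ exists if and only if $\mathcal I_L+\mathcal I_U<\infty$.*

We now consider recruitment with a positive density at $c_L$, such as the uniform recruitment simulated by GZS. Let $m\ge0$ be an integer.

**Condition B($m$).** As $x\downarrow0$, $\Pr(R<c_L+x)\sim\rho x$ and $q(c_L+x)\sim\rho x$, with $\rho>0$. For $v$ near $c_L$, $P$ has a density $p(u,v)$ on $\{u<v\}$ and a density $p(\infty,v)$ on $\{u=\infty\}$. The density has a $C^m$ extension to the closure of each of the regions $\{u<c_L\}$, $\{c_L<u<v\}$ and $\{u=\infty\}$. The death rate at $c_L$,
$$\lambda=\int_0^{c_L}p(u,c_L)\,du+p(\infty,c_L),$$
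is positive.

Under this condition $\mathcal I_L=\infty$. If $\mathcal I_U<\infty$, then (2) gives $n\epsilon_n^2\sim(\lambda/\rho)\log(n\epsilon_n)$, and hence
$$\epsilon_n^2\sim\frac{\lambda\log n}{2\rho n}.\tag{4}$$
With $\mathbb B$ a standard Brownian motion, define
$$\pi(t)=\frac1\lambda\int_0^{t\wedge c_L}p(u,c_L)\,du,\qquad \mathbb W(t)=\mathbb B(\pi(t))-G(t)\mathbb B(1).$$
Thus $\pi$ is the distribution of $T_1$ among people who die just after $c_L$, with its remaining mass at $\infty$.

Put $\mathcal N_{\eta,0}=\mathcal N_\eta$ and $\widehat G^{(0)}=\widehat G$. For $m\ge1$, let $\mathcal N_{\eta,m}$ consist of the laws in $\mathcal N_\eta$ for which $dP'/dP$ is $C^m$ on $\{u<\infty\}$ and on $\{u=\infty\}$, with partial derivatives of orders $1,\dots,m$ bounded by $\eta$.

Smoothness allows the earliest deaths to be replaced by an extrapolation from slightly later ones. Let $x_n=n^{-1/(2m+2)}$ and $J_j=(c_L+jx_n,c_L+(j+1)x_n]$. Let $f_t=\xi_t$ for $t<c_L$ and $f_t=I(T_1<\infty)$ for $t\ge c_L$. For $m\ge1$, set
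$$\widehat G^{(m)}(t)=\widehat G(t)-\sum_{j=0}^m(-1)^j\binom mj\sum_{i:\,V_{2i}\in J_j}\delta_{2i}\frac{f_t(T_{1i})-\widehat G(t)}{Y_\cdot(V_{2i})}.\tag{5}$$

**Theorem 3.** *Let A.1–A.3 and B($m$) hold, with $\mathcal I_U<\infty$.*

*(a) If $\eta_n\to0$ and $P_n\in\mathcal N_{\eta_n,m}$ has CIF $G_n$, then under $P_n$ the process $(\widehat G^{(m)}-G_n)/\epsilon_n$ converges weakly in $\ell^\infty[0,\tau]$ to $\mathbb W/\sqrt{m+1}$.*

*(b) For every $\eta$, every bounded continuous nondecreasing $\ell\ge0$, and every sequence $\widetilde G_n$,*
$$\liminf_n\sup_{P'\in\mathcal N_{\eta,m}}\mathrm E'\,\ell\!\left(\frac{\|\widetilde G_n-G'\|}{\epsilon_n}\right)\ge\mathrm E\,\ell\!\left(\frac{\|\mathbb W\|}{\sqrt{m+1}}\right).$$

By (a), $\widehat G^{(m)}$ attains the bound in (b) as $n\to\infty$ and then $\eta\downarrow0$. Thus $m$ derivatives divide the optimal variance by exactly $m+1$, and no finite number of derivatives removes the logarithm. The condition $\mathcal I_U<\infty$ holds automatically if $\tau$ is replaced by a slightly smaller age.

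## 3 Confidence Intervals and Simultaneous Confidence Band

We use half-sampling (McCarthy, 1969), which does not require knowing the rate. For $b=1,\dots,B$, split the participants into two groups by independent fair coin tosses. Let $U_b$ be half the difference between the estimates (1) computed in the two groups. Fix $\tau_1\le\tau_2<\tau$, and let $u_{(k)}$ be the $k$th smallest of the numbers $\sup_{[\tau_1,\tau_2]}|U_b|$.

**Proposition 1.** *Let A.1–A.3 hold, together with either $\mathcal I_L<\infty$ or B(0). Suppose that the limit process is not identically zero on $[\tau_1,\tau_2]$. Then, for fixed $k\le B$,*
$$\Pr\{|\widehat G(t)-G(t)|\le u_{(k)}\text{ for all }t\in[\tau_1,\tau_2]\}\to\frac{k}{B+1}.$$

Taking $\tau_1=\tau_2$ gives a pointwise interval.

## 4 Comparison with the Existing Estimators

**Proposition 2.** *Let A.1–A.3 hold and, as in GZS, let $q(\tau)>0$. Then $\|\widehat G^{GZS}-G^\tau\|\to0$ almost surely. If $\mathcal I_L<\infty$, then $\sqrt n(\widehat G^{GZS}-G^\tau)$ converges weakly to a Gaussian process. If $\mathcal I_L=\infty$ and $G^\tau(\tau)>G^\tau(c_L)$, then $\sqrt n\|\widehat G^{GZS}-G^\tau\|$ is not bounded in probability.*

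The last case occurs under the assumptions of GZS, for instance with uniform recruitment, no censoring before $\tau$, and a positive death rate at $c_L$. Their argument differentiates the map $y\mapsto1/y$, which requires $y$ to be bounded away from zero.

The next result measures the gain from the prevalent cases.

**Proposition 3.** *Let the conditions of Theorem 3 hold with $m=0$. Suppose that $G(c_L)=0$ and that $G$ has a density with finite right limit $\lambda_1$ at $c_L$. For $c_L<t<\tau$, the errors of $\widehat G(t)$ and $\widehat G^{AJ}(t)$, divided by $\epsilon_n$, are asymptotically normal with mean zero and respective variances*
$$G(t)^2\qquad\text{and}\qquad G(t)^2+\frac{\lambda_1}{\lambda}\{1-G(t)\}^2.$$

## 5 Concluding Remarks

The estimator (1) is rate-optimal under A.1–A.3, and it has the optimal constant under B(0). The results also bear on study design. Recruiting a positive fraction of participants exactly at $c_L$ makes $\mathcal I_L$ finite.

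We do not claim that $\widehat G$ has the smallest possible variance in the root-$n$ case. The estimator (5) requires $m$ to be known, and the band is not shown to be valid at the slower polynomial rates. Since $\log n$ grows slowly, the variances in Theorem 3 and Proposition 3 may need very large samples to be accurate. We have not carried out a numerical study.

## Appendix 1: Consistency and the Risk Bound

We take $c_L<c_U<\tau$ and assume the following.

- **A.1** $c_L\le R\le c_U$ and $R\le C$. Given $(R,C)$, the pair $(T_1,T_2)$ has law $P(\cdot\mid T_2>R)$.
- **A.2** $F$ and $G$ are continuous, $G(0)=0$, and $S^*(\tau)>0$.
- **A.3** $\Pr(R<v)>0$ for $v>c_L$, $\Pr(C\ge v)>0$ for $v<\tau$, and $\inf_{c_L<v\le c_U}\Pr(C\ge v\mid R<v)>0$.

A.1 is the joint independence used in the proof of GZS. Their quasi-independence of $R$ and $C$, with positivity at $\tau$, gives the last two parts of A.3, and the first part says that $c_L$ is the lowest recruitment age. Our one addition is that some people reach $\tau$ free of the disease, rather than merely alive.

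**Preliminaries.** Constants $M$ may change from line to line. After division by $n\epsilon_n^2$, the right side of (2) decreases strictly from $\infty$ to 0 in $\epsilon_n$, so the root is unique. With $\chi_n=\min\{1,(n\epsilon_nq)^{-1}\}$ and $D_n=\{n\epsilon_nq\le1\}$, we have
$$\epsilon_n=\frac1{n\epsilon_n}+\int\chi_n\,d\nu,\qquad \nu(D_n)\le\epsilon_n,\qquad \int_{D_n^c}\frac{d\nu}{q}\le n\epsilon_n^2.\tag{6}$$
Since $n\epsilon_n\ge\sqrt n$, dominated and monotone convergence give the limits stated after (2).

Let $\mathcal F$ consist of the functions $I(V_1\le t,\kappa=k)$ and $I(V_1\ge t)$, for $k=1,2$ and $t\in[0,\tau]$. Applied to a life history $(T_1,T_2)$, such a function is evaluated at the uncensored record. In this sense $\mathcal F$ contains 1 and every $\xi_t$.

We use two elementary facts.

**(F1)** If $\|\phi\|_v$ is the supremum norm plus the total variation of $\phi$, integration by parts gives $|\int\phi\,dX|\le2\|\phi\|_v\|X\|$.

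**(F2)** For cumulative hazards $A$ and $A'$, Duhamel's equation reads
$$\prod_{(0,t]}(1-dA)-\prod_{(0,t]}(1-dA')=-\int_0^t\prod_{(0,u)}(1-dA)\prod_{(u,t]}(1-dA')\,d(A-A')(u).$$
The integrand is a product of monotone functions with values in $[0,1]$. By (F1), product integration is therefore Lipschitz in the supremum norm.

Now apply the Aalen-Johansen construction on $[0,c_U]$ to a finite measure $Q$ on records, through $dA_k(u)=Q(V_1\in du,\kappa=k)/Q(V_1\ge u)$. By (F1) again, the resulting hazards, survival function and CIF are Lipschitz in $Q$ for the norm $\sup_{f\in\mathcal F}|Qf|$. This holds as long as $Q1$ is bounded and $Q(V_1\ge c_U)$ is bounded below.

The next lemma treats all the Nelson-Aalen estimators we need. Consider i.i.d. subjects, each at risk on an interval of ages, with indicator $Y_i$ and mean $y$. Each has at most one event, which occurs while at risk and has indicator $\delta_i$, age $V_i$ and a mark. Suppose that
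$$\mathrm E(\delta g)=\int g\,y\,d\Lambda$$
for bounded functions $g$ of age and mark, where $\Lambda$ is a finite measure with $\Lambda(y=0)=0$. For a set $D$ of ages, put
$$\widehat\Lambda(g)=\sum_i\frac{\delta_ig_i}{Y_\cdot(V_i)},\qquad \widetilde\Lambda(g)=\sum_i\frac{\delta_ig_i}{ny(V_i)},\qquad \Gamma(D)=\sum_{i:V_i\in D}\delta_i\left|\frac1{Y_\cdot(V_i)}-\frac1{ny(V_i)}\right|.$$

**Lemma 1.** *Let $g$ range over a VC class of indicators. For every $D$,*

*(i) $\mathrm E\,\Gamma(D)\le\int_D\min\{2,(ny)^{-1/2}\}\,d\Lambda$;*

*(ii) $\mathrm E\sup_g|\widehat\Lambda(g)-\Lambda(g)|\le M\{\Lambda(D)+(n^{-1}\int_{D^c}d\Lambda/y)^{1/2}\}$, where $M$ depends only on the VC index and a bound for $\Lambda(1)$;*

*(iii) $\sup_g|\widehat\Lambda(g)-\Lambda(g)|\to0$ almost surely.*

*Proof.* Given that subject $i$ has an event at $v$, the count $Y_\cdot(v)$ is distributed as $X=1+\mathrm{Bin}(n-1,y)$, with $y=y(v)$. This is the size-biased law of $N\sim\mathrm{Bin}(n,y)$. Hence $\mathrm E(ny/X)=\Pr(N>0)\le1$ and
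$$\mathrm E|ny/X-1|=\frac{\mathrm E\{|N-ny|I(N>0)\}}{ny}\le\min\{2,(ny)^{-1/2}\}.$$
This proves (i), and also $\mathrm E\widehat\Lambda(D)\le\Lambda(D)$.

For (ii), bound $\widehat\Lambda-\widetilde\Lambda$ by (i), using Cauchy-Schwarz on $D^c$. The part of $\widetilde\Lambda-\Lambda$ on $D$ has expected supremum at most $2\Lambda(D)$. The part on $D^c$ is a centred average over a VC class whose envelope has second moment $\int_{D^c}d\Lambda/y$. Its expected supremum is at most $Mn^{-1/2}$ times the root of that moment (VW, Theorem 2.14.1).

For (iii), the Glivenko-Cantelli theorem gives, almost surely, $\widetilde\Lambda\to\Lambda$ uniformly and $\Gamma(y>x)\to0$ for each $x>0$. On $D=\{y\le x\}$ we have $\Gamma(D)\le\widehat\Lambda(D)+\widetilde\Lambda(D)$. We control $\widehat\Lambda(D)$ by a reverse supermartingale argument, as in Stute and Wang (1993) and He and Yang (1998).

Delete one of the $n$ subjects at random. An event with risk set of size $k$ then contributes, on average,
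$$\frac1n\left\{I(k>1)+\frac{n-k}{k}\right\}\le\frac1k.$$
So $\widehat\Lambda(D)$ is a nonnegative reverse supermartingale in $n$ for the exchangeable filtration. The maximal inequality gives $\Pr\{\sup_n\widehat\Lambda(D)>a\}\le\Lambda(D)/a$. As $x\downarrow0$, $\Lambda(D)\to0$, so $\sup_n\widehat\Lambda(D)$ decreases to zero almost surely. ∎

**Step 1: deaths up to $c_U$.** By A.1, $y(v)=S(v)\mathrm E\{I(R<v\le C)/S(R)\}$, so $S(\tau)q\le y\le q$. Lemma 1 applies to the deaths in $(c_L,c_U]$, marked by $T_1$, with $\Lambda(du,dv)=P(du,dv)/S(v)$. Write $\Lambda(f;r)=\Lambda\{fI(T_2\le r)\}$ and $\Delta=\widehat\Lambda-\Lambda$. Taking $D=D_n$ and suprema over $f\in\mathcal F$ and $r\le c_U$, we obtain
$$\mathrm E\|\Delta\|\le M\epsilon_n,\qquad\|\Delta\|\to0\ \text{ almost surely}.\tag{7}$$
By (F2), $|\widehat S-S|\le M\|\Delta\|$ on $[c_L,c_U]$.

**Step 2: the restored cohort.** Define
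$$\Omega(f;r)=\frac{P\{fI(T_2\le r)\}}{S(r)},\qquad \widehat\Omega(f;r)=\frac1{\widehat S(r)}\int_{c_L}^r\widehat S(v-)\,\widehat\Lambda(f;dv).$$
Then $\Omega(f;dv)=\Lambda(f;dv)+\Omega(f;v)\Lambda(1;dv)$. The same equation holds with hats as long as $\widehat S>0$. Subtracting and using $dS=-S\,\Lambda(1;dv)$ gives
$$(\widehat\Omega-\Omega)(f;r)=\frac1{S(r)}\int_{c_L}^rS(v)\{\Delta(f;dv)+\widehat\Omega(f;v)\Delta(1;dv)\}.\tag{8}$$
The function $\widehat\Omega(f;\cdot)$ is nondecreasing and at most $1/\widehat S(c_U)$. By (F1), $\|\widehat\Omega-\Omega\|\le M\|\Delta\|$ whenever $\widehat S(c_U)\ge S(c_U)/2$.

The weighted empirical measure behind (1) is
$$\mathbb Q_nf=\frac1n\sum_j\widehat w_jf(Z_j)=\mathbb P_nf(Z)+\mathbb P_n\widehat\Omega(f;R).\tag{9}$$
Let $Qf=\mathrm Ef(Z)+\mathrm E\,\Omega(f;R)$ and $H(dr,dc)=\Pr(R\in dr,C\in dc)/S(r)$. A history with $T_2\le r\le c$ is uncensored. Hence $Q$ is the image of $P\otimes H$ under the map that censors a history at $c$. This is independent censoring without truncation, so the Aalen-Johansen construction applied to $Q$ returns $S^*$ and $G$. We denote its hazards by $A_1$ and $A_2$.

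Let $F_R$ and $\widehat F_R$ be the true and empirical distribution functions of $R$, and put
$$e_n=\|\Delta\|+\sup_{f\in\mathcal F}|(\mathbb P_n-\mathrm E)f|+\|\widehat F_R-F_R\|.$$
When $e_n$ is below a small constant, (8), (9) and (F1) give $\sup_f|\mathbb Q_nf-Qf|\le Me_n$. Also $Q(V_1\ge c_U)\ge S^*(\tau)q(c_U)>0$. So (F2) gives
$$\sup_{t\le c_U}\{|\widehat G-G|+|\widehat S^*-S^*|\}(t)\le Me_n.\tag{10}$$
For larger $e_n$, (10) is trivial. By (7) and the standard bounds for VC classes, $\mathrm Ee_n\le M\epsilon_n$ and $e_n\to0$ almost surely.

**Step 3: ages after $c_U$.** Participants with $V_1>c_U$ have weight one. So, for $c_U\le\tau'\le t$,
$$\widehat G(t)=\widehat G(\tau')+\widehat S^*(\tau')\,\widehat G(t\mid\tau'),\tag{11}$$
where $\widehat G(\cdot\mid\tau')$ is the ordinary Aalen-Johansen estimator among those with $V_1>\tau'$. The same identity holds for $G$, with conditioning on $T^*>\tau'$.

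Lemma 1 applies to first events in $(\tau',\tau)$, with measures $dA_k$. Here $dA_1\le M\,dG$, and the at-risk probability lies between $S^*(\tau)q$ and $q$. Since $q$ is nonincreasing after $c_U$, part (ii) on $(\tau',u]$ and (F2) give
$$\mathrm E\sup_{\tau'\le s\le u}|\widehat S^*(s\mid\tau')-S^*(s\mid\tau')|\le M\min[1,\{nq(u)\}^{-1/2}].\tag{12}$$
Now write
$$\widehat G(t\mid\tau')-G(t\mid\tau')=\int_{\tau'}^t\widehat S^*(u-\mid\tau')\,d(\widehat A_1-A_1)+\int_{\tau'}^t\{\widehat S^*(u-\mid\tau')-S^*(u\mid\tau')\}\,dA_1.$$
Bound the first term by (F1) and Lemma 1(ii), applied to diagnoses alone. Bound the second by (12) and Cauchy-Schwarz. For every $D\subset(\tau',\tau]$ this yields
$$\mathrm E\|\widehat G(\cdot\mid\tau')-G(\cdot\mid\tau')\|\le M\left\{\int_DdG+\Big(\frac1n\int_{(\tau',\tau]\setminus D}\frac{dG}{q}\Big)^{1/2}\right\}.\tag{13}$$
For $\tau'=c_U$ and $D=D_n\cap(c_U,\tau]$, the right side is at most $M\epsilon_n$. Lemma 1(iii), (F2) and the same decomposition give almost sure uniform convergence of $\widehat G(\cdot\mid c_U)$. Together with (10) and (11), this proves Theorem 1(a). ∎

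## Supplementary Material

### Proof of Theorem 1(b): Weak Convergence

We need one more fact.

**(F3)** Let $X_n(f;r)$ converge weakly to a tight mean-zero Gaussian process. Suppose that the limit's increments over $(r,r']$ have variance at most $\mu(r,r']$, for a finite measure $\mu$ not depending on $f$. If $\|\phi_n\|_v=O_P(1)$ and $\|\phi_n\|=o_P(1)$ uniformly in $f$, then $\int\phi_n\,dX_n=o_P(1)$, uniformly in $f$ and the upper limit.

To see this, use asymptotic equicontinuity to approximate $X_n$ by a step function in $r$ on a fixed finite grid. The approximation error is controlled by (F1). The integral against the step function is $O_P(\|\phi_n\|)$.

We first show that, uniformly over $g=fI(T_2\le r)$ with $f\in\mathcal F$ and $r\le c_U$,
$$\Delta(g)=\mathbb P_n\psi(g)+o_P(n^{-1/2}),\qquad \psi(g)=\frac{\delta_2I(V_2\le c_U)\,g}{y(V_2)}-\int\frac{gY}{y}\,d\Lambda.\tag{14}$$
Fix $c>c_L$ and put $\bar Y=Y_\cdot/n$. On $(c,c_U]$ the function $y$ has bounded variation and is bounded below, by A.3. There,
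$$(\widehat\Lambda-\widetilde\Lambda)(g)=-\int g\,\frac{\bar Y-y}{y}\,d\widetilde\Lambda+O_P(n^{-1}).$$
By (F3), $\widetilde\Lambda$ may be replaced by $\Lambda$ in the integral at a cost of $o_P(n^{-1/2})$. This gives (14) on $(c,c_U]$, where the linear term is a continuous linear image of empirical processes over VC classes.

On $(c_L,c]$, both $\sqrt n\Delta$ and $\sqrt n\,\mathbb P_n\psi$ have expected supremum at most $M(\int_{c_L}^cd\Lambda/y)^{1/2}$. This follows from the proof of Lemma 1(ii) and the bound $\mathrm E|\bar Y/y-1|\le(ny)^{-1/2}$. Since $\mathcal I_L<\infty$, letting $c\downarrow c_L$ proves (14) and asymptotic tightness. Also $\mathrm E\psi(g)^2\le M\int g^2\,d\Lambda/y$. Thus $\sqrt n\Delta$ has a Gaussian limit satisfying the condition of (F3).

By (F3), we may replace $\widehat\Omega$ by $\Omega$ on the right of (8), and $\int(\widehat\Omega-\Omega)\,d(\widehat F_R-F_R)=o_P(n^{-1/2})$. Then (9) and Fubini's theorem give, uniformly on $\mathcal F$,
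$$\mathbb Q_nf=\mathbb P_nL(f)+o_P(n^{-1/2}),$$
$$L(f)=f(Z)+\Omega(f;R)+\psi\big[H(R\ge v)S(v)\{f+\Omega(f;v)\}\big].$$
Hence $\sqrt n(\mathbb Q_n-Q)$ has a tight Gaussian limit.

Fix $\tau'\in[c_U,\tau)$, so that $Q(V_1\ge\tau')>0$. Inversion of functions bounded away from zero, integration and product integration are Hadamard differentiable under a bound on total variation (Gill and Johansen, 1990). So the Aalen-Johansen map on $[0,\tau']$ is differentiable at $Q$. Its derivative is integration of
$$\phi_t(Z)=\int_0^t\frac{S^*(u)\,d\mathcal M_1(u)-\{G(t)-G(u)\}\,d(\mathcal M_1+\mathcal M_2)(u)}{Q(V_1\ge u)},$$
where $\mathcal M_k(u)=I(V_1\le u,\kappa=k)-A_k(u\wedge V_1)$. Note that $Q\phi_t=0$. The delta method gives weak convergence on $[0,\tau']$, with
$$\widehat G(t)-G(t)=\mathbb P_nL(\phi_t)+o_P(n^{-1/2}).\tag{15}$$

Finally, let $X_n=\sqrt n(\widehat G-G)$. By (10)–(13), with $D$ empty,
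$$\mathrm E\sup_{t\ge\tau'}|X_n(t)-X_n(\tau')|\le M\Big(\int_{\tau'}^\tau\frac{dG}q\Big)^{1/2}+M\frac{G(\tau)-G(\tau')}{q(\tau')^{1/2}}\le M\Big(\int_{\tau'}^\tau\frac{dG}q\Big)^{1/2}$$
for $\tau'>c_U$. The bound tends to zero as $\tau'\uparrow\tau$, uniformly in $n$. Thus $X_n$ is uniformly approximated by the processes $X_n(\cdot\wedge\tau')$, each of which has a tight Gaussian limit. It therefore has one too. ∎

### Proof of Theorem 1(c): The Boundary Expansion

Here $n^{-1/2}=o(\epsilon_n)$. Also $\Pr(R=c_L)=0$, since otherwise A.3 would make $\mathcal I_L$ finite. Choose $c_n\downarrow c_L$ so slowly that $n\epsilon_n^2\inf_{(c_n,c_U]}q\to\infty$. By Lemma 1(ii), the restriction of $\Delta$ to deaths in $(c_n,c_U]$ is $o_P(\epsilon_n)$.

Put $\Theta(f)=\int_{c_L}^{c_U}S(v)\Delta(f;dv)$, which is $O_P(\epsilon_n)$ uniformly on $\mathcal F$. Since $\widehat\Omega(f;c_n)\le\widehat\Omega(1;c_n)=o_P(1)$, splitting (8) at $c_n$ and using (F1) gives
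$$(\widehat\Omega-\Omega)(f;r)=\Theta(f)/S(r)+o_P(\epsilon_n),\qquad\text{uniformly in }f\text{ and }r\ge c_n.\tag{16}$$
For $r<c_n$ the left side is $O_P(\epsilon_n)$, and $\Pr(R<c_n)\to0$. With $\gamma=\mathrm E\{1/S(R)\}$, the total mass of $H$, it follows from (9) that
$$\mathbb Q_nf-Qf=\gamma\,\Theta(f)+o_P(\epsilon_n).\tag{17}$$

Let $\bar P$ be the positive measure equal to $S(v)\widehat\Lambda(du,dv)$ on $\{T_2\le c_U\}$ and to $P$ elsewhere, so that $\bar P-P=\Theta$. Let $\bar Q$ be the image of $\bar P\otimes H$ under censoring.

Censoring at $c$ turns each $f\in\mathcal F$ into another member of $\mathcal F$, or into zero. If $c\ge c_n$, it leaves $f$ unchanged on $\{T_2\le c_n\}$. As $H(C<c_n)\to0$, we get $\bar Qf-Qf=\gamma\Theta(f)+o_P(\epsilon_n)$. By (17), $\mathbb Q_n-\bar Q=o_P(\epsilon_n)$ uniformly on $\mathcal F$.

The Aalen-Johansen construction applied to $\bar Q$ returns exactly the CIF $\bar G$ and the survival function $\bar S^*$ of the normalized $\bar P$. By (F2), $\widehat G-\bar G$ and $\widehat S^*-\bar S^*$ are $o_P(\epsilon_n)$ on $[0,c_U]$. After $c_U$ we have $\bar G(t)=\bar G(c_U)+\bar S^*(c_U)G(t\mid c_U)$, and (13) is $O(n^{-1/2})$ because $\mathcal I_U<\infty$. Therefore, uniformly on $[0,\tau]$,
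$$\widehat G(t)=\frac{G(t)+\Theta(\xi_t)}{1+\Theta(1)}+o_P(\epsilon_n)=G(t)+\Theta\{\xi_t-G(t)\}+o_P(\epsilon_n).\tag{18}$$

Replacing $\widehat\Lambda$ by $\widetilde\Lambda$ in $\Theta$ gives (3), provided that
$$\Gamma((c_L,c_U])=o_P(\epsilon_n).\tag{19}$$
To prove (19), split the ages into four sets and use (6) and Lemma 1(i).

- On $\{nq\le\epsilon_n^{-1/2}\}$, the expected number of deaths is at most $M\epsilon_n^{1/2}$. So $\Gamma=0$ there with probability tending to one.
- On the rest of $D_n$, $\mathrm E\,\Gamma\le M\epsilon_n^{5/4}$.
- On $D_n^c\cap(c_L,c_n]$, Cauchy-Schwarz gives $\mathrm E\,\Gamma\le MF(c_n)^{1/2}\epsilon_n$.
- On $D_n^c\cap(c_n,c_U]$, $\mathrm E\,\Gamma=o(\epsilon_n)$ by the choice of $c_n$.

This proves (3). On $\mathcal N_{1/2}$ the measures $\nu$ and the survival functions change by at most a factor of two. All the bounds above thus hold with common constants, so the remainders are $o_P(\epsilon_n)$ uniformly over $\mathcal N_{1/2}$. ∎

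### Proof of Theorem 2

The upper bound follows from Theorem 1(a), since (2) shows that $\epsilon_n$ changes by at most a factor of two on $\mathcal N_\eta$.

For the lower bound, define
$$g_1=\{(n\epsilon_n)^{-1}+\chi_n(T_2)I(T_2\le c_U)\}\{\xi_\tau-G(\tau)\},$$
$$g_2=\chi_n(T_1)I(c_U<T_1\le\tau)-\frac{I(T^*>\tau)}{S^*(\tau)}\int_{c_U}^\tau\chi_n\,dG,$$
and $g=g_1-Pg_1+g_2$. Then $Pg=0$, $|g|\le M$ and $P|g|\le M\epsilon_n$. Since $0<G(\tau)<1$, (6) gives
$$P(g\xi_\tau)\ge\min\{G(\tau),1-G(\tau)\}^2\epsilon_n.\tag{20}$$

For small fixed $\theta>0$, the law $P_n=(1+\theta g)P$ lies in $\mathcal N_\eta$. Let $\mathcal O$ be one participant's data together with $C$. By A.1, its likelihood ratio is
$$\frac{1+\theta\,\mathrm E(g\mid\mathcal O)}{1+\theta\,\mathrm E(g\mid R,C)}.$$
The chi-square divergence is therefore at most $M\theta^2[\mathrm Eg_1^2+\mathrm E\{\mathrm E(g_2\mid\mathcal O)^2\}]$.

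By A.3, $\Pr(R<v)\le Mq(v)$ on $(c_L,c_U]$. Hence $\mathrm Eg_1^2\le M\{n^{-1}+\int\chi_n^2q\,d\nu\}$.

If the first event is observed, or if $C\ge\tau$, then $g_2$ is known. If $T^*>C$ and $C<\tau$, its conditional mean is $-S^*(C)^{-1}\int_{c_U}^{C\vee c_U}\chi_n\,dG$. In all cases,
$$|\mathrm E(g_2\mid\mathcal O)|\le\chi_n(T_1)I(c_U<T_1\le C\wedge\tau)+M\int_{c_U}^\tau I(u\le C)\chi_n(u)\,dG(u).$$
By Jensen's inequality, the second moment of this is at most $M\int\chi_n^2q\,d\nu$.

Now $\int\chi_n^2q\,d\nu\le(n\epsilon_n)^{-1}\int\chi_n\,d\nu\le1/n$. So the divergence is at most $M\theta^2/n$ for one observation and $e^{M\theta^2}-1$ for the sample. For small $\theta$, the two sample laws are within $1/4$ in total variation, while by (20) their CIFs differ by at least $\theta\epsilon_n/M$. Under one of the two laws, any estimator errs by at least half that distance with probability at least $3/8$. This proves (a).

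For (b), let $\mathcal E_k$ be the set of $P'\in\mathcal N_\eta$ such that
$$\Pr{}'(\|\widetilde G_n-G'\|>ka_n)\le1/4\quad\text{for all }n\ge k.$$
Every law at which the error is $O_P(a_n)$ lies in some $\mathcal E_k$. The sample law and $G'$ depend continuously on $P'$, so the displayed probability is lower semicontinuous and $\mathcal E_k$ is closed.

Suppose that $\mathcal E_k$ has an interior point $P'$. Mixing it slightly with $P$, we may assume that $\|dP'/dP-1\|<\eta$. Apply the construction above at $P'$, with $\theta$ small enough to stay in $\mathcal N_\eta$. The resulting laws converge to $P'$, so they eventually lie in $\mathcal E_k$. For large $n$ their CIFs are more than $2ka_n$ from $G'$. We then have two disjoint events, each with probability at least $3/4$ under one of two sample laws that are within $1/4$ of each other. This is impossible.

Thus each $\mathcal E_k$ is nowhere dense. Since $\mathcal N_\eta$ is complete, Baire's theorem shows that they do not cover it. Taking $a_n=n^{-1/2}$ when $\mathcal I_L+\mathcal I_U=\infty$, and using (a) otherwise, gives the last assertion. ∎

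### Proof of Theorem 3

*Part (a).* All population quantities in this part are computed under $P_n$, except $\epsilon_n$ and the limits. We claim that
$$\widehat G^{(m)}(t)-G_n(t)=(\mathbb P_n-\mathrm E)\{\zeta_tI(V_2>c_L+x_n)\}+o_P(\epsilon_n).\tag{21}$$
For $m=0$ this follows from (3), since the omitted terms have expected supremum $O(x_n)=O(n^{-1/2})$.

Let $m\ge1$. Near $c_L$, the functions $\Lambda(f_t;\cdot)$ and $\Lambda(1;\cdot)$ have $m+1$ derivatives, bounded uniformly in $t$ and $n$. The population version of the alternating sum in (5) is an $(m+1)$th finite difference of these functions. It is therefore $O(x_n^{m+1})=O(n^{-1/2})$.

For $j\ge1$ we have $\int_{J_j}d\Lambda/y=O(1)$, so by Lemma 1(ii) the estimation error on $J_j$ is $O_P(n^{-1/2})$. The same bound holds on $J_0$ for deaths with $c_L<T_1<\infty$, because their density in $v$ is $O(v-c_L)$. These are the only deaths on which $f_t$ and $\xi_t$ differ. Hence the sum subtracted in (5) equals
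$$\Delta\{\xi_t-\widehat G(t);c_L+x_n\}+O_P(n^{-1/2})=\Theta[\{\xi_t-G_n(t)\}I(T_2\le c_L+x_n)]+o_P(\epsilon_n).$$
The equality uses (7), Theorem 1(a), (F1), and $1-S=O(x_n)$ on $J_0$. Subtracting from (18) and using (19) gives (21).

Now consider
$$Z_n(t)=(n\epsilon_n)^{-1}\delta_2I(c_L+x_n<V_2\le c_U)K(V_2)\xi_t,\qquad t\in[0,\tau]\cup\{\infty\},$$
with $\xi_\infty=1$ and $\pi(\infty)=1$. Since $K(c_L+x)\sim1/(\rho x)$, we have $\|Z_n\|\le M/(n\epsilon_nx_n)\to0$. Also $n(\mathrm EZ_n)^2\le1/(n\epsilon_n^2)\to0$. By B($m$) and (4), uniformly in $s$ and $t$,
$$n\,\mathrm E\{Z_n(s)Z_n(t)\}=\frac{\lambda\log(1/x_n)}{\rho\,n\epsilon_n^2}\{\pi(s\wedge t)+o(1)\}\to\frac{\pi(s\wedge t)}{m+1}.$$
These facts give the Lindeberg and covariance conditions of the central limit theorem for triangular arrays of processes (VW, Theorem 2.11.1), with semimetric $|\pi(s)-\pi(t)|$. Its entropy condition holds because $Z_n(t)$ is a common envelope times nested indicators. The centred sum of $n$ copies of $Z_n$ thus converges weakly to $\mathbb B(\pi(\cdot))/\sqrt{m+1}$. With (21) and $G_n\to G$, this proves (a).

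*Part (b).* Revealing the uncensored histories can only reduce the minimax risk, so we may suppose that $(R,C,T_1,T_2)$ is observed.

Consider bounded functions $h$ on $[0,\infty]$ that are smooth on $[0,\infty)$ with bounded derivatives. They are dense in $L_2(\pi)$. Let $\mathcal H$ be a linear complement, among them, of those that vanish $\pi$-almost everywhere. Give it the inner product $\langle h,h'\rangle=\int hh'\,d\pi/(m+1)$. For $h\in\mathcal H$, set
$$g=\frac{h(T_1)}{n\epsilon_n\rho\,(T_2-c_L+x_n)},\qquad P_{n,h}=\frac{1+g}{1+Pg}\,P.$$
The derivatives of $g$ of orders $0,\dots,m$ are at most $M/(n\epsilon_nx_n^{m+1})=M/(\sqrt n\,\epsilon_n)\to0$. So $P_{n,h}\in\mathcal N_{\eta,m}$ for large $n$.

Both $\int_0^1(x+x_n)^{-1}dx$ and $\int_0^1x(x+x_n)^{-2}dx$ are asymptotic to $\log(1/x_n)$. By B($m$) and (4), it follows that
$$n\,\mathrm Eg^2\to\langle h,h\rangle,\qquad \frac{G_{n,h}(t)-G(t)}{\epsilon_n}\to\langle h,\xi_t-G(t)\rangle\quad\text{uniformly in }t.\tag{22}$$

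The likelihood ratio of one observation is $1+s=(1+g)/\{1+\bar g(R)\}$, where $\bar g(r)=P(g\mid T_2>r)$. We have
$$|\bar g(r)|\le M\{1+|\log(r-c_L)|\}/(n\epsilon_n).$$
Since $\mathrm E\log^2(R-c_L)<\infty$, this gives $n\mathrm E\bar g(R)^2\to0$. Therefore $\mathrm Es=0$, $\|s\|\to0$, $n\mathrm E(s-g)^2\to0$ and $n(\mathrm Eg)^2\to0$. By Taylor expansion, the log likelihood ratio of the sample is
$$\sum_i(g_i-\mathrm Eg)-\tfrac12\langle h,h\rangle+o_P(1).$$
The sum is linear in $h$ and asymptotically $N(0,\langle h,h\rangle)$.

We apply the local asymptotic minimax theorem (VW, Theorem 3.11.5). Given such a likelihood expansion and a parameter satisfying (22), it bounds the limiting maximal risk over the $P_{n,h}$ from below by the risk of a Gaussian process. That process has mean zero and covariance $\langle\xi_s-G(s),\xi_t-G(t)\rangle$, so it is $\mathbb W/\sqrt{m+1}$. ∎

### Proofs of Propositions 1–3

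*Proposition 1.* Reduce $\tau$ slightly, so that $\mathcal I_U<\infty$. By (15) or (3), $\widehat G-G=\mathbb P_n\Psi+o_P(\epsilon_n)$ on $[\tau_1,\tau_2]$, where $\Psi$ has mean zero and does not depend on $n$.

Code the coin tosses as $e_{bi}=\pm1$. Given the tosses, each group is an i.i.d. sample of size $n/2+o_P(n)$. Applying the expansion to both groups gives $U_b=\mathbb P_n(e_b\Psi)+o_P(\epsilon_n)$. Each process $U_b/\epsilon_n$ is asymptotically tight, because the two group estimators are.

The variables $1,e_1,\dots,e_B$ are orthonormal and independent of the data. Apply the multivariate central limit theorem, after truncating as in (21) under B(0). It shows that $(\widehat G-G,U_1,\dots,U_B)/\epsilon_n$ converges to $B+1$ independent copies of one Gaussian process. The supremum norm of a nondegenerate tight mean-zero Gaussian process has a continuous distribution (Tsirel'son, 1975). So the rank of the first norm is asymptotically uniform on $\{1,\dots,B+1\}$. ∎

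*Proposition 2.* Since $q(\tau)>0$, the function $y$ is bounded below on $(c_U,\tau]$ and $\mathcal I_U<\infty$. The proofs of (7), (8), (14) and (16) therefore extend to deaths up to $\tau$. When $\widehat S(\tau)>0$,
$$\widehat G^{GZS}(t)=\frac{\widehat\Omega(\xi_t;\tau)}{1+\widehat\Omega(1;\tau)},$$
and $G^\tau$ is the same ratio without hats. Consistency follows from (7) and (8). If $\mathcal I_L<\infty$, weak convergence follows from (8), (14) and (F3).

If $\mathcal I_L=\infty$, (16) gives
$$\widehat G^{GZS}(t)-G^\tau(t)=\Theta(\xi_t)-G^\tau(t)\Theta(1)+o_P(\epsilon_n).\tag{23}$$
Choose $c>c_L$ with $G^\tau(c)<G^\tau(\tau)$. Then $\Theta(\xi_\tau-\xi_c)=o_P(\epsilon_n)$, since it involves only deaths after $c$. Root-$n$ consistency would thus force $\Theta(1)=o_P(\epsilon_n)$. By (19), this means that $\sum_i(X_{ni}-\mathrm EX_n)\to0$ in probability, where
$$X_n=\delta_2I(V_2\le c_U)K(V_2)/(n\epsilon_n)\ge0.$$
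By the degenerate convergence criterion for triangular arrays (Loève, 1977), this requires
$$n\,\mathrm{Var}\{X_nI(X_n\le1)\}\to0\qquad\text{and}\qquad n\,\mathrm E\{X_nI(X_n>1)\}\to0.$$
Since $n(\mathrm EX_n)^2\to0$, we would obtain
$$n\,\mathrm E\min(X_n,X_n^2)=\frac1{n\epsilon_n^2}\int_{c_L}^{c_U}\min(n\epsilon_n,K)\,dF\to0.$$
This contradicts (2), because $K\ge S(\tau)/q$, $\mathcal I_U<\infty$ and $n\epsilon_n^2\to\infty$. ∎

*Proposition 3.* Here $\pi(t)=0$, so Theorem 3(a) gives the result for $\widehat G$.

The estimator $\widehat G^{AJ}(t)$ is the ratio in the preceding proof, with first events in $(c_L,t]$ in place of deaths and $I(\kappa=1)$ in place of $\xi_t$. Lemma 1 applies with at-risk probability $S^*/K$. The two event types have densities tending to $\lambda_1$ and $\lambda$ at $c_L$, so the two inequalities in (6) hold up to constants for the distribution of $T^*$ on $(c_L,t]$. The proofs of (19) and (23) then give
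$$\widehat G^{AJ}(t)-G(t)=(\mathbb P_n-\mathrm E)\big[I(R<V_1\le t,\kappa\ne0)K(V_1)\{I(\kappa=1)-G(t)\}\big]+o_P(\epsilon_n).$$
Truncate at $c_L+n^{-1/2}$, as in (21). By (4) and the Lindeberg theorem, the error divided by $\epsilon_n$ is asymptotically normal with variance $[\lambda_1\{1-G(t)\}^2+\lambda G(t)^2]/\lambda$. ∎
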